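\documentclass[journal,a4paper,oneside,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\one}{\boldsymbol{1}}
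\newcommand{\e}{\varepsilon}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Error}{\mathrm{Error}}
\newcommand{\RA}{\mathcal{R}_{\mathrm{avg}}}
\newcommand{\RM}{\mathcal{R}_{\mathrm{max}}}
\allowdisplaybreaks

\title{Worst-Case Rate Loss under Maximal Error\\
for General Message Access Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average-error and maximal-error capacity regions of a relayless network
are compared for every message access structure and every pattern of
independent random keys shared by sets of encoders.
A message is called exposed if no key is held by all of its encoders.
The worst-case ratio between the two regions, over discrete memoryless
channels, is shown to equal the largest number of exposed messages whose
encoder sets are pairwise incomparable (or one, if no message is exposed).
More precisely, the fractions of the individual rates that can be retained on
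every such channel form an explicit polytope.
In particular, stochastic encoders, which close the gap for private messages,
can still lose a factor approaching two when three encoders have partially
common messages.
\end{abstract}

\section{Introduction}

This paper asks how much rate is lost in a relayless network when every
message tuple, rather than an average one, has to be reproduced reliably.
The model is that of Muramatsu~\cite{M22}: each message is available to an
arbitrary set of encoders and is requested by an arbitrary set of decoders.
It covers broadcast channels, interference channels, and multiple-access
channels with common messages~\cite{H79}.
In the code of~\cite{M22}, the encoders that have access to a message also
share a random number.
Under the average error criterion used there, these numbers can be fixed in
advance.
Under the maximal error criterion, it matters who shares them.

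The two criteria have been compared for several particular structures.
Dueck~\cite{D78} gave a two-user multiple-access channel on which they lead to
different regions for deterministic encoders.
The regions coincide for broadcast channels~\cite{W90} and for multiple-access
channels with private messages and stochastic encoders~\cite{CK11}, where one
stochastic encoder is enough for two users~\cite{C14}.
They also coincide when a facilitator that sees both messages can talk to the
encoders at any positive rate~\cite{NEL16}, and finitely many bits from a
facilitator can already enlarge the maximal-error region~\cite{LE16}.
As far as we know, the published literature does not treat partially common
messages from this point of view, nor does it determine how large the loss can
be for a given structure.

The contribution of this paper is the exact worst-case loss over discrete
memoryless channels, for every message access structure and every pattern of
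independent keys of unlimited length (Theorem~\ref{thm:main}).
The loss factor is the width, with respect to inclusion of encoder sets, of the
set of messages whose encoders have no key in common.
It does not depend on which decoder requests which message.
For example, when every nonempty set of encoders has a message, keys shared by
fewer than half of the encoders do not reduce this factor at all.
For channels with memory, no finite factor is valid once the width exceeds one
(Theorem~\ref{thm:general}).

The achievability part combines the methods of~\cite{W90}\cite{C14} with
Dilworth's theorem.
The main work is the converse, where we have to find large subsets of the
message sets on which a given code fails.
An encoder with access to several messages can notice that they have been
restricted and can switch to another codebook, so the subset needed for each
message depends on all the others.
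We obtain the subsets simultaneously from a Nash equilibrium, and use Ramsey's
theorem to show that the encoders cannot agree on when to switch.

The following notation is used.
We write $[n]\equiv\{1,\ldots,n\}$ and $v_{\B}\equiv\{v_s\}_{s\in\B}$.
The indicator vector of a set $\B$ is $\one_{\B}$, the componentwise product is
denoted by $\circ$, and logarithms are to base $2$.
The finite sets $\cS$, $\I$, and $\J$ index the messages, encoders, and
decoders.
A {\em general channel} is a sequence
$\{\mu_{Y^n_{\J}|X^n_{\I}}\}_{n=1}^{\infty}$, where $X^n_i\in\X_i^n$ for a
finite set $\X_i$.
A {\em discrete memoryless channel} is one that consists of the $n$-fold
products of a single conditional distribution on finite alphabets.

\section{Message Access Structure and Key Structure}
\label{sec:access}

This section defines the combinatorial objects that appear in the results.

As in~\cite{M22}, an access structure is a set $\A\subset\cS\times\I$, and
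\begin{equation*}
 \I(s)\equiv\{i:(s,i)\in\A\},
 \qquad
 \cS(i)\equiv\{s:(s,i)\in\A\}
\end{equation*}
are the encoders of Message $s$ and the messages of Encoder $i$.
Decoder $j$ requests the messages in $\D(j)\subset\cS$.
We assume throughout that every message has at least one encoder and is
requested by at least one decoder.

A {\em key structure} is a family $\fK$ of subsets of $\I$.
For each $\K\in\fK$, the encoders in $\K$ share a key that is uniform on
$[0,1]$.
The keys are independent of each other, of the messages, and of the channel
noise, and the encoders have no other randomness.
Thus $\fK=\emptyset$ describes deterministic encoders, and
$\fK=\{\{i\}:i\in\I\}$ describes stochastic encoders.
The set of {\em exposed} messages is
\begin{equation*}
 \E\equiv\{s\in\cS:\I(s)\not\subset\K\ \text{for all}\ \K\in\fK\}.
\end{equation*}

Messages $s$ and $s'$ are {\em comparable} if $\I(s)\subset\I(s')$ or
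$\I(s')\subset\I(s)$, where equality is allowed.
A set of messages is a {\em chain} if any two of its members are comparable,
and an {\em antichain} if no two distinct members are.
We define
\begin{align*}
 \cP&\equiv\Big\{\lambda\in[0,1]^{\cS}:
  \sum_{s\in\W}\lambda_s\leq1\ \text{for every antichain}\ \W\subset\E\Big\}
 \\
 w^*&\equiv\max\{|\W|:\W\subset\E\ \text{is an antichain}\},
\end{align*}
with $w^*\equiv1$ when $\E=\emptyset$.

\begin{example}[Two encoders]
Let $\cS=\{1,2,12\}$, where the digits of a message list its encoders.
Then $w^*=2$ for deterministic encoders.
If $\fK=\{\{1\}\}$, then $\E=\{2,12\}$ is a chain and $w^*=1$.
\end{example}

\begin{example}[Partially common messages]
Let $\cS=\{1,3,12,23,123\}$, which is the structure of
\cite[Example~3]{M22}.
For stochastic encoders we have $\E=\{12,23,123\}$ and $w^*=2$, and the only
nontrivial constraint in $\cP$ is $\lambda_{12}+\lambda_{23}\leq1$.
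If instead $\fK=\{\{1,2\}\}$, then $\E=\{3,23,123\}$ and $w^*=1$.
\end{example}

\begin{example}[All possible messages]
Suppose that every nonempty subset of $\I$ has one message, and that $\fK$
consists of all sets of at most $\kappa$ encoders, where $0\leq\kappa<|\I|$.
Every antichain satisfies
$\sum_{s\in\W}\binom{|\I|}{|\I(s)|}^{-1}\leq1$~\cite{L66}.
Hence
\begin{equation*}
 w^*=\binom{|\I|}{\max\{\kappa+1,\lceil|\I|/2\rceil\}},
\end{equation*}
which is the same for all $\kappa<|\I|/2$.
\end{example}

\section{Capacity Regions}

This section defines the two capacity regions and states the results.

A code of block length $n$ has finite message sets $\M_s$, whose dependence on
$n$ is omitted.
Encoder $i$ computes $X_i^n$ from the messages $m_{\cS(i)}$ and its keys.
Decoder $j$ computes an estimate of $m_{\D(j)}$ from $Y^n_j$ alone.
Let $\Error(m_{\cS})$ be the probability, over the keys and the channel, that
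some decoder makes an error when $m_{\cS}$ is sent.
Consider sequences of codes that satisfy
\begin{equation*}
 \liminf_{n\to\infty}\frac{\log|\M_s|}n\geq R_s\quad\text{for all}\ s\in\cS.
\end{equation*}
The region $\RA$ is the closure of the set of nonnegative vectors $R$ for which
there is such a sequence with the average of $\Error(m_{\cS})$ tending to zero.
The region $\RM$ is defined in the same way with
$\max_{m_{\cS}}\Error(m_{\cS})$ in place of the average.
Since the keys can be fixed without increasing the average error, $\RA$ does
not depend on $\fK$ and is the region studied in~\cite{M22}.
Clearly $\RM\subset\RA$.

In the following theorems, $\A$, $\{\D(j)\}_{j\in\J}$, and $\fK$ are arbitrary
and fixed, subject to the assumptions of Section~\ref{sec:access}.

\begin{thm}
\label{thm:main}
Let $\lambda\in[0,1]^{\cS}$.
The inclusion
\begin{equation}
 \lambda\circ\RA\subset\RM
 \label{eq:inclusion}
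\end{equation}
holds for every discrete memoryless channel if and only if $\lambda\in\cP$.
In particular, $w^*$ is the smallest $c\geq1$ such that $\RA\subset c\,\RM$ for
every discrete memoryless channel.
\end{thm}

The converse follows from the next theorem.
It gives channels on which the messages of an antichain can all be sent
simultaneously under the average criterion, whereas time sharing among them is
asymptotically optimal under the maximal criterion.

\begin{thm}
\label{thm:channels}
Let $\W\subset\E$ be an antichain with $w\equiv|\W|\geq2$.
There are deterministic discrete memoryless channels $W_b$, indexed by integers
$b\geq2w^2$, such that
\begin{gather}
 (b-2w^2)\one_{\W}\in\RA(W_b)
 \label{eq:avg}
 \\
 \lim_{b\to\infty}\frac1b\sup_{R\in\RM(W_b)}\sum_{s\in\W}R_s=1.
 \label{eq:max}
\end{gather}
\end{thm}

Without memorylessness, time sharing is unavailable and the answer changes.

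\begin{thm}
\label{thm:general}
Let $\lambda\in[0,1]^{\cS}$.
Inclusion (\ref{eq:inclusion}) holds for every general channel if and only if
$\{s\in\E:\lambda_s>0\}$ is a chain.
\end{thm}

The channels are defined in Section~\ref{sec:channel}, the converse parts are
proved in Section~\ref{sec:converse}, and the codes are constructed in
Section~\ref{sec:code}.

\begin{rem}
The proof shows that (\ref{eq:max}) remains true if the decoders are given all
the keys and the maximal error is only required to stay below a fixed constant
in $(0,1)$.
The theorems concern the worst channel.
They do not determine $\RM$ for a given channel when $w^*\geq2$, and the
alphabets that our proof needs in order to approach $w^*$ are very large.
\end{rem}

\section{Channel Associated with an Antichain}
\label{sec:channel}

This section constructs $W_b$ for every $b\geq3$.
As in~\cite{NELH14}, the channel either reveals its input or erases it,
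according to a pattern obtained by the probabilistic method.

Let $\V\equiv\{0,1\}^b$ be the set of {\em symbols}.
Choose a prime $p\in[b^5,2b^5]$, let $\T\equiv\mathbb{F}_p^2$ be the set of
{\em points}, and let $N\equiv|\T|\leq4b^{10}$.
Points $(\xi,\zeta)$ and $(\xi',\zeta')$ are {\em adjacent} if
$\zeta+\zeta'=\xi\xi'$, so each point has $p$ neighbors.
We say that a pair $(Z',Z'')$ has {\em correlation at most $\rho$} if
\begin{equation*}
 |\mathrm{Cov}(f(Z'),g(Z''))|
 \leq\rho\sqrt{\mathrm{Var}(f(Z'))\,\mathrm{Var}(g(Z''))}
\end{equation*}
for all bounded real functions $f$ and $g$.
The following fact is standard; see~\cite{W75} for the tensorization.

\begin{lem}
\label{lem:corr}
Take finitely many independent, uniformly distributed adjacent pairs.
The array of their first members and the array of their second members have
correlation at most $p^{-1/2}$.
\end{lem}
\begin{IEEEproof}
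Two points have $p$ common neighbors if they are equal, one if their first
coordinates differ, and none otherwise.
Hence the adjacency matrix $A$ satisfies $A^2=pI+J-J'$, where $J$ is the
all-one matrix and $J'$ is the positive semidefinite matrix that indicates
equal first coordinates.
On the orthogonal complement of the constants, the eigenvalues of $A/p$
therefore have modulus at most $p^{-1/2}$.
The same holds for every tensor power of $A/p$, which gives the lemma.
\end{IEEEproof}

We assign a set $\Gamma(v)\subset\T$ to each symbol $v$.
Symbols $v$ and $v'$ {\em collide} if some point of $\Gamma(v)$ is adjacent to
some point of $\Gamma(v')$.
Property (b) below says that $\Gamma$ is a disperser~\cite{S88}.

\begin{lem}
\label{lem:gamma}
The sets $\Gamma(v)$ can be chosen so that
\begin{itemize}
 \item[(a)] two independent uniform symbols collide with probability at most
 $4/b$;
 \item[(b)] for every $\T'\subset\T$ with $|\T'|\geq N/b$, fewer than $2N$
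 symbols $v$ satisfy $\Gamma(v)\cap\T'=\emptyset$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Independently for each $v$, let $\Gamma(v)$ consist of $b^2$ independent
uniform points.
The expected collision probability is at most $b^4/p+2^{-b}\leq2/b$, so (a)
fails with probability at most $1/2$.
For fixed $\T'$ and $v$, the set $\Gamma(v)$ misses $\T'$ with probability at
most $(1-1/b)^{b^2}\leq e^{-b}$.
Since $(2/e)^b\leq1/2$, property (b) fails with probability at most
$2^N(2^be^{-b})^{2N}\leq2^{-N}<1/2$.
\end{IEEEproof}

We fix such a choice of $\Gamma$.
The next lemma says that, at a cost of $O(\log b)$ bits, a symbol can either be
confined to a small set or be forced to contain a random point.

\begin{lem}
\label{lem:select}
Let $\C$ be a nonempty finite set and let $\varphi:\C\to\V$.
There are a set $\F\subset\V$ with $|\F|\leq2N$ and sets $\C_u\subset\C$ with
$|\C_u|\geq|\C|/(2N)$, one for each $u\in\T$, such that all but at most $N/b$
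points $u$ satisfy
\begin{equation}
 \varphi(m)\in\F\ \text{or}\ u\in\Gamma(\varphi(m))
 \quad\text{for every}\ m\in\C_u.
 \label{eq:select}
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $\C'_u\equiv\{m:u\in\Gamma(\varphi(m))\}$ and
$\T'\equiv\{u:|\C'_u|<|\C|/(2N)\}$.
If $|\T'|<N/b$, take $\F\equiv\emptyset$, with $\C_u\equiv\C'_u$ for
$u\notin\T'$ and $\C_u\equiv\C$ for $u\in\T'$.
Otherwise take $\F\equiv\{v:\Gamma(v)\cap\T'=\emptyset\}$ and
$\C_u\equiv\varphi^{-1}(\F)$ for all $u$.
Then $|\F|\leq2N$ by Lemma~\ref{lem:gamma}(b), and
$\C\setminus\C_u=\bigcup_{u'\in\T'}\C'_{u'}$ has at most $|\C|/2$ elements.
\end{IEEEproof}

Now let $\W$ be as in Theorem~\ref{thm:channels}.
An input letter of Encoder $i$ consists of one symbol $x_{i,s}\in\V$ for each
$s\in\cS(i)\cap\W$.
For $s\in\W$, let
\begin{equation*}
 v_s\equiv
 \begin{cases}
  v&\text{if}\ x_{i,s}=v\ \text{for all}\ i\in\I(s)
  \\
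  \bot&\text{if these symbols are not all equal}.
 \end{cases}
\end{equation*}
The channel $W_b$ gives the same output to all decoders.
The output is an erasure if some $v_s$ equals $\bot$, or if $v_s$ and $v_{s'}$
collide for some $s\neq s'$.
Otherwise the output is $v_{\W}$.
We write $V_{s,t}$ for the value of $v_s$ at position $t\in[n]$.

Given sets $\F_{s,t}\subset\V$, we call position $t$ of an output sequence
{\em rich} if it is not erased and $V_{s,t}\notin\F_{s,t}$ for at least two
indices $s\in\W$.
The following lemma is the core of the converse.
It is proved in Section~\ref{sec:proof}.

\begin{lem}
\label{lem:main}
For every $\e\in(0,1)$ there are positive integers $B$ and $b_0$, depending
only on $\e$, $w$, and $|\fK|$, with the following property.
Let $b\geq b_0$ and $n\geq1$, take any encoders for $n$ uses of $W_b$, and fix
the messages outside $\W$.
Then there are sets $\C_s\subset\M_s$ and $\F_{s,t}\subset\V$, for $s\in\W$ and
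$t\in[n]$, that satisfy
\begin{equation}
 |\C_s|\geq(2N)^{-Bn}|\M_s|,
 \qquad
 |\F_{s,t}|\leq2NB,
 \label{eq:sizes}
\end{equation}
and for which the expected number of rich positions is at most $3w\e n$ when
the messages in $\W$ are independent and uniform on the sets $\C_s$.
\end{lem}

\section{Proof of the Converse}
\label{sec:converse}

First, we prove Theorem~\ref{thm:channels}.
If all encoders of Message $s$ use the same codebook for component $s$, then
$W_b$ becomes a $w$-user multiple-access channel with inputs $v_{\W}$.
For independent uniform inputs, the erasure probability is at most
$\binom w2\cdot4/b\leq2w^2/b$ by Lemma~\ref{lem:gamma}(a).
An unerased output reveals the inputs, so
\begin{equation*}
 I(V_{\W'};Y|V_{\W\setminus\W'})\geq|\W'|(b-2w^2)
 \quad\text{for all}\ \W'\subset\W.
\end{equation*}
By the multiple-access coding theorem \cite[Chapter~4]{EK11}, a rate vector
whose sum over each $\W'$ is at most this mutual information lies in the
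average-error capacity region.
This gives (\ref{eq:avg}).

Let $\theta\in(0,1/2)$, $\e\in(0,1)$, and $b\geq b_0$.
Consider a code with maximal error at most $1-2\theta$, and apply
Lemma~\ref{lem:main} to it.
Let $\eta\equiv3w\e/\theta$, and let $\Y_0$ be the set of output sequences with
at most $\eta n$ rich positions.
A position that is not rich admits at most
$1+w2^b(2NB)^{w-1}\leq2w2^b(2NB)^{w-1}$ letters, and a rich position admits at
most $2^{wb}$.
Therefore
\begin{equation}
 |\Y_0|\leq2^n\left[2w2^b(2NB)^{w-1}\right]^n2^{wb\eta n}.
 \label{eq:count}
\end{equation}
Once the keys are fixed, two message tuples that are both reproduced correctly
must produce different outputs, because every message is requested by some
decoder.
For messages uniform on the sets $\C_s$, we thus have
\begin{equation}
 2\theta
 \leq\Prob(\text{no error})
 \leq\Prob(Y^n\notin\Y_0)+\frac{|\Y_0|}{\prod_{s\in\W}|\C_s|}
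 \leq\theta+\frac{|\Y_0|}{\prod_{s\in\W}|\C_s|},
 \label{eq:success}
\end{equation}
where the last step is the Markov inequality.
From (\ref{eq:sizes})--(\ref{eq:success}), we obtain
\begin{equation*}
 \sum_{s\in\W}\frac{\log|\M_s|}n
 \leq(1+w\eta)b+\log(4w)+(w-1)\log(2NB)+wB\log(2N)+\frac1n\log\frac1\theta.
\end{equation*}
Here $B$ does not depend on $b$, and $\log N=O(\log b)$.
Letting $n\to\infty$, then $b\to\infty$, and then $\e\to0$ shows that the limit
superior in (\ref{eq:max}) is at most $1$.
The matching lower bound follows from (\ref{eq:avg}) and Theorem~\ref{thm:code}
below, applied to a single message of $\W$.

Next, we prove the converse of Theorem~\ref{thm:main}.
If $\lambda\notin\cP$, then $\sum_{s\in\W}\lambda_s>1$ for some antichain
$\W\subset\E$, which must have at least two members.
By Theorem~\ref{thm:channels}, the vector $(b-2w^2)\one_{\W}$ violates
(\ref{eq:inclusion}) for $W_b$ when $b$ is large.

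Finally, we prove the converse of Theorem~\ref{thm:general}.
Let $\W=\{s,s'\}\subset\E$ be an antichain with $\lambda_s,\lambda_{s'}>0$.
Let $\X_i\equiv\{0,1\}^{\cS(i)\cap\W}$, and let the channel at block length
$n\geq3$ be a single use of $W_n$.
Uncoded transmission has average error at most $4/n$, so $\one_{\W}\in\RA$.

Given any sequence of codes, apply Lemma~\ref{lem:main} to this single use with
$\e\equiv1/12$.
For large $n$, the output is rich with probability at most $1/2$, and both
$|\M_s|/|\C_s|$ and $|\F_{s,1}|$ are bounded by a polynomial in $n$.
When the keys and Message $s'$ are fixed, the input of an encoder in
$\I(s')\setminus\I(s)$ is fixed.
Then at most $|\F_{s,1}|+1$ of the possible outputs are erased or satisfy
$V_{s,1}\in\F_{s,1}$.
The same statements hold with $s$ and $s'$ interchanged, and hence
\begin{equation*}
 \Prob(\text{no error})
 \leq\frac12+\frac{|\F_{s,1}|+1}{|\C_s|}+\frac{|\F_{s',1}|+1}{|\C_{s'}|}.
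\end{equation*}
If both rates are positive, the right side tends to $1/2$.
Thus $\min\{R_s,R_{s'}\}=0$ on $\RM$, and $\lambda\circ\one_{\W}\notin\RM$.
\hfill\IEEEQED

\section{Construction of Channel Code}
\label{sec:code}

This section converts an average-error code into a maximal-error code.
Each message is represented by a small bin of old messages.
The encoders either select a good member of the bin, as in~\cite{W90}, or
select a random member, as in~\cite{CK11}\cite{C14}.

\begin{thm}
\label{thm:code}
Let $\B\subset\cS$ be such that $\B\cap\E$ is a chain.
Then $\one_{\B}\circ\RA\subset\RM$ for every general channel.
\end{thm}
\begin{IEEEproof}
Since $\RM$ is closed, it suffices to consider a vector $R$ attained by
deterministic codes whose average error $\e_n$ tends to zero.
We remove from $\B$ the messages with $R_s=0$, and take $\delta>0$ smaller than
all the remaining rates.
A message set can be reduced to any smaller size without increasing the average
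error, by keeping the messages with the smallest conditional error.
For large $n$, we may therefore assume that
$|\M_s|=n^2\lceil2^{n(R_s-\delta)}\rceil$ for $s\in\B$ and $|\M_s|=1$ for
$s\notin\B$.

Write $\B=\{s_1,\ldots,s_d\}$ so that $\B\cap\E=\{s_1,\ldots,s_c\}$ and
$\I(s_1)\supset\cdots\supset\I(s_c)$.
Let $e_k(m_1,\ldots,m_k)$ be the error probability given the first $k$
messages, averaged over the others.
Thus $e_0\leq\e_n$.
Partition each $\M_{s_k}$ uniformly at random into bins of size $n^2$.
By Hoeffding's inequality~\cite{H63}, the mean of $\nu$ values sampled without
replacement from a population in $[0,1]$ exceeds the population mean by
$\gamma$ with probability at most $\exp(-2\nu\gamma^2)$.
Hence the inequality
\begin{equation}
 \frac1{n^2}\sum_{m_k\in\text{bin}}e_k(m_1,\ldots,m_k)
 \leq e_{k-1}(m_1,\ldots,m_{k-1})+n^{-1/4}
 \label{eq:bin}
\end{equation}
fails with probability at most $\exp(-2n^{3/2})$ for each $k$, each
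$(m_1,\ldots,m_{k-1})$, and each bin.
There are $2^{O(n)}$ such inequalities, so for large $n$ we can fix partitions
that satisfy all of them.

In the new code, Message $s_k$ is the index of a bin.
For $k=1,\ldots,c$, let $m_k$ be the first member of this bin that minimizes
$e_k(m_1,\ldots,m_{k-1},\cdot)$.
Every encoder in $\I(s_k)$ can compute $m_k$, because it has access to Messages
$s_1,\ldots,s_k$.
For $k>c$, the encoders in $\I(s_k)$ have a common key, with which they draw
$m_k$ uniformly from the bin.
A key that serves several messages is split into independent parts.
The encoders apply the old code to these representatives, and the decoders
output the bins of their old estimates.
By (\ref{eq:bin}), every new message tuple has error probability at most
$\e_n+dn^{-1/4}$.
Letting $\delta\to0$ completes the proof.
\end{IEEEproof}

Since $\RM$ is closed under decreasing coordinates, Theorem~\ref{thm:code} with
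$\B\equiv\{s:\lambda_s>0\}$ gives the achievability part of
Theorem~\ref{thm:general}.

For the achievability part of Theorem~\ref{thm:main}, note that $\RM$ is convex
for a memoryless channel, by concatenation of codes.
Since it is also closed, we may assume that $\lambda\in\cP$ has the form
$\lambda_s=\nu_s/D$ with integers $\nu_s$ and $D$.
Order $\E$ by inclusion of the sets $\I(s)$, with messages that have equal sets
arranged in a fixed linear order.
Replace each $s\in\E$ by $\nu_s$ mutually incomparable copies.
Every antichain of the resulting partially ordered set has at most $D$
elements.
By Dilworth's theorem~\cite{D50}, a finite partially ordered set with this
property can be partitioned into $D$ chains, some of which may be empty.
Let $\B_l$ consist of $\cS\setminus\E$ and the messages that have a copy in the
$l$-th chain.
A chain contains at most one copy of each message, so
$\lambda\leq D^{-1}\sum_{l=1}^D\one_{\B_l}$ componentwise.
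Theorem~\ref{thm:code} and convexity now give (\ref{eq:inclusion}).
The last statement of Theorem~\ref{thm:main} is the case
$\lambda=c^{-1}\one_{\cS}$.

\section{Proof of Lemma~\ref{lem:main}}
\label{sec:proof}

If each $V_{s,t}$ were a function of Message $s$ alone, we could draw a random
adjacent pair of points for each position and each pair of messages, and apply
Lemma~\ref{lem:select} repeatedly to force collisions.
In general, $V_{s,t}$ also depends on the keys and on the other messages.
We therefore let the sets $\C_s$ be chosen by the players of a game.

We begin by fixing the constants.
Let $k\equiv w-1$ and $H\equiv|\fK|+k+\binom k2$.
Take $L$ and $\rho$ from Lemma~\ref{lem:agree} in Appendix~\ref{sec:agree} for
$(H,\e)$, and then $r$ from Lemma~\ref{lem:ramsey} in Appendix~\ref{sec:ramsey}
for $(k,L,\e)$.
For a $k$-tuple $\bl$, we write $\bl_{-a}$ for the tuple without its $a$-th
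entry.
Let $\Q$ be the set of triples $q=(a,\bl_{-a},d)$ with $a\in[k]$,
$\bl_{-a}\in[r]^{k-1}$, and $d\in[L]$.
We call $q$ a {\em slot}.
Its {\em level} is $\max\bl_{-a}$, where the maximum of an empty tuple is $0$.
Let $B\equiv rk|\Q|^2$, and choose $b_0\geq3$ so that $b_0^{-5/2}\leq\rho$ and
$B/b_0\leq\e$.

\subsection{The Game}

For each unordered pair $\{s,s'\}\subset\W$, each $t\in[n]$, and each
$(q,q')\in\Q^2$, draw a uniform adjacent pair of points
\begin{equation*}
 \big(U_{s,s'}(t,q,q'),\,U_{s',s}(t,q',q)\big),
\end{equation*}
all these pairs being independent.
Player $s\in\W$ observes the arrays $U_s\equiv\{U_{s,s'}\}_{s'\neq s}$, whose
entries are independent and uniform.
An action of Player $s$ is a choice of $\C_s$ and $\{\F_{s,t}\}_{t\in[n]}$ that
satisfies (\ref{eq:sizes}).
A pure strategy maps observations to actions.
After the actions have been chosen, the messages $M_s$ are drawn independently
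and uniformly from the sets $\C_s$, the keys are drawn, and the encoders are
run.

A symbol $v$ is {\em trapped} for $(s,t)$ if $v\in\F_{s,t}$, or if there is a
slot $q$ such that
\begin{equation}
 U_{s,s'}(t,q,q')\in\Gamma(v)
 \quad\text{for all}\ s'\in\W\setminus\{s\}\ \text{and}\ q'\in\Q.
 \label{eq:trapped}
\end{equation}
The cost of Player $s$ is
\begin{equation*}
 \frac1n\sum_{t=1}^n
 \Prob\big(V_{s,t}\neq\bot\ \text{and}\ V_{s,t}\
 \text{is not trapped for}\ (s,t)\big).
\end{equation*}

Suppose that $V_{s,t}$ satisfies (\ref{eq:trapped}) with slot $q$, and that
$V_{s',t}$ satisfies the corresponding condition for $s'$ with slot $q'$.
Then the adjacent points $U_{s,s'}(t,q,q')$ and $U_{s',s}(t,q',q)$ make these
symbols collide.
Hence every rich position contains a symbol that is not trapped, and the
expected number of rich positions is at most $n$ times the sum of the costs.

We show below that, against any independent mixed strategies of the other
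players, each player has a mixed strategy of cost at most $3\e$.
By Nash's theorem~\cite{N51}, every finite game has a tuple of independent
mixed strategies each of which is a best reply to the others.
For such a tuple, all the costs are at most $3\e$, so the expected number of
rich positions is at most $3w\e n$.
Some realization of the actions satisfies the same bound, which proves the
lemma.

\subsection{Lists of Symbols}

Fix $s$ and the mixed strategies of the other players $s_1,\ldots,s_k$.
The array $U_{s_a,s}$ is obtained from $U_{s,s_a}$ by choosing an independent
uniform neighbor of each entry.
Let $\Omega_a$ collect the randomness of these choices, of the strategy of
Player $s_a$, and of the draw from $\C_{s_a}$.
Then $M_{s_a}$ is a function of
\begin{equation}
 U_{s,s_a},\quad\Omega_a,\quad\{U_{s_a,s_{a'}}\}_{a'\neq a},
 \label{eq:sources}
\end{equation}
and none of these variables is an argument of $M_{s_{a'}}$ for $a'\neq a$.
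Let $Z_1,\ldots,Z_H$ enumerate the keys, the variables $\Omega_a$, and the
pairs $(U_{s_a,s_{a'}},U_{s_{a'},s_a})$ with $a<a'$.
We regard each key and each $\Omega_a$ as a pair with a constant second member.
The $Z_h$ are mutually independent, and each has correlation at most $\rho$ by
Lemma~\ref{lem:corr}.
They are also jointly independent of $U_s$ and of all the randomness that is
used to choose the action of Player $s$ and to draw $M_s$.

Substitute arbitrary values $M_s=m$ and $U_s=\uu=(u_1,\ldots,u_k)$, where $u_a$
is the value of $U_{s,s_a}$.
For $i\in\I(s)$, component $s$ of the $t$-th letter of Encoder $i$ becomes a
function $X_{i,t}(m,\uu)$ of $Z_1,\ldots,Z_H$.
Since $\W$ is an antichain, there is an encoder
$i_a\in\I(s)\setminus\I(s_a)$, and $X_{i_a,t}(m,\uu)$ depends on none of the
variables in (\ref{eq:sources}).
Since $s$ is exposed, each key is unavailable to some encoder in $\I(s)$.
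Thus the family $\{X_{i,t}(m,\uu)\}_{i\in\I(s)}$ satisfies the assumptions of
Lemma~\ref{lem:agree}.

Define
\begin{equation*}
 \cH_a^{t,m}(\uu_{-a})
 \equiv\{v\in\V:\Prob(X_{i_a,t}(m,\uu)=v)\geq1/L\}.
\end{equation*}
This list has at most $L$ members and does not depend on $u_a$.
A symbol on which all encoders in $\I(s)$ agree with probability at least $1/L$
belongs to all $k$ lists.
By Lemma~\ref{lem:agree}, we have
\begin{equation}
 \Prob\Big(V_{s,t}\neq\bot\ \text{and}\
 V_{s,t}\notin\bigcap_{a=1}^k\cH_a^{t,m}(\uu_{-a})\Big)\leq\e
 \label{eq:lists}
\end{equation}
for every $(t,m,\uu)$, where the probability is over $Z_1,\ldots,Z_H$.

\subsection{The Reply of Player $s$}

Consider the following experiment.
Draw independent uniform arrays $u_a^l$ for $a\in[k]$ and $l\in[r]$, each of
the same shape as $U_{s,s_a}$.
For $\bl\in[r]^k$, let $\uu^{\bl}\equiv(u_1^{l_1},\ldots,u_k^{l_k})$.
For a slot $q=(a,\bl_{-a},d)$, let $\varphi_{t,q}(m)$ be the $d$-th member of
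$\cH_a^{t,m}(\uu^{\bl}_{-a})$ in lexicographic order, or the all-zero symbol if
the list is shorter.
The function $\varphi_{t,q}$ depends only on arrays whose superscript is at
most the level of $q$.

Start with $\C\equiv\M_s$ and with empty sets $\F_{s,t}$.
For $l=1,\ldots,r$, go in a fixed order through all
$(t,a,q,q')\in[n]\times[k]\times\Q^2$ such that the level of $q$ is less than
$l$, and perform the following step.
\begin{itemize}
 \item Apply Lemma~\ref{lem:select} to the current set $\C$ and the function
 $\varphi_{t,q}$.
 Add the elements of $\F$ to $\F_{s,t}$, and replace $\C$ by $\C_u$, where
 $u\equiv u_a^l(t,q,q')$.
 The step {\em fails} if $u$ violates (\ref{eq:select}).
\end{itemize}
Let $\C_s$ be the final set.
There are at most $B$ steps for each $t$, so (\ref{eq:sizes}) always holds.

In each step, $\C$ and $\varphi_{t,q}$ are determined by the arrays with
superscript less than $l$ and by the entries used in earlier steps.
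The point $u$ is uniform and independent of these, so the step fails with
probability at most $1/b$.
Hence, for each $t$, the probability that some step for $t$ fails is at most
$B/b\leq\e$.
If none fails, then for every $m\in\C_s$ and every slot $q$, either
$\varphi_{t,q}(m)\in\F_{s,t}$ or
\begin{equation}
 u_a^l(t,q,q')\in\Gamma(\varphi_{t,q}(m))
 \quad\text{for all}\ a,\ \text{all}\ q',\
 \text{and all}\ l\ \text{above the level of}\ q.
 \label{eq:hit}
\end{equation}

To complete the experiment, draw $T$ uniformly from $[n]$ and, independently,
$M$ uniformly from $\C_s$.
Apply Lemma~\ref{lem:ramsey} to the random sets
$\cH_a(\bl_{-a})\equiv\cH_a^{T,M}(\uu^{\bl}_{-a})$.
It gives a deterministic tuple $\bl$ with $l_1<\cdots<l_k$ such that, with
probability at least $1-\e$,
\begin{equation}
 \bigcap_{a=1}^k\cH_a^{T,M}(\uu^{\bl}_{-a})
 \subset\{\varphi_{T,q}(M):\text{the level of}\ q\ \text{is less than}\ l_1\}.
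 \label{eq:old}
\end{equation}

The strategy of Player $s$ is to set $u_a^{l_a}\equiv U_{s,s_a}$ for all $a$,
to draw the remaining arrays privately, and to play the sets produced by the
above steps.
Since $\bl$ is deterministic, the arrays, $T$, and $M\equiv M_s$ have the same
joint distribution as in the experiment, and $U_s=\uu^{\bl}$.
Each of the following events has probability at least $1-\e$, the first of them
by (\ref{eq:lists}):
\begin{itemize}
 \item $V_{s,T}$ equals $\bot$ or belongs to the left side of (\ref{eq:old});
 \item inclusion (\ref{eq:old}) holds;
 \item no step for position $T$ fails.
\end{itemize}
Suppose that all three occur and $V_{s,T}\neq\bot$.
Then $V_{s,T}=\varphi_{T,q}(M)$ for a slot $q$ whose level is less than every
$l_a$.
Either this symbol lies in $\F_{s,T}$, or (\ref{eq:hit}) with $l=l_a$ gives
(\ref{eq:trapped}).
In both cases it is trapped.
The cost of Player $s$ is therefore at most $3\e$.
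\hfill\IEEEQED

\appendices

\section{Agreement without a Common Source}
\label{sec:agree}

The following lemma says that parties with no common source can agree only on a
short list of values.
For independent sources it follows from Finner's inequality~\cite{F92}.
We need a version that allows weakly correlated pairs, in the spirit
of~\cite{W75}.

\begin{lem}
\label{lem:agree}
For every $H\geq1$ and $\e\in(0,1)$, there are an integer $L$ and a number
$\rho>0$ with the following property.
Let $Z_h=(Z_h',Z_h'')$, $h\in[H]$, be independent pairs, each with correlation
at most $\rho$.
Let $\{X_i\}$ be a finite family of functions of $Z_1,\ldots,Z_H$ with values
in a finite set.
Assume that, for each $h$, some $X_i$ does not depend on $Z_h'$ and some $X_i$
does not depend on $Z_h''$.
Then $\pi(v)\equiv\Prob(X_i=v\ \text{for all}\ i)$ satisfies
\begin{equation*}
 \sum_{v:\,\pi(v)<1/L}\pi(v)\leq\e.
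\end{equation*}
\end{lem}
\begin{IEEEproof}
Let $g\equiv\lceil3H/\e\rceil$, $L_0\equiv1$, and $L_h\equiv g^2L_{h-1}^2$.
We take $L\equiv L_H$ and $\rho\equiv1/(gL)$.
For $0\leq h\leq H$, define
\begin{equation*}
 \pi_h(v)\equiv\Prob(X_i=v\ \text{for all}\ i\mid Z_{h+1},\ldots,Z_H),
 \qquad
 \sigma_h\equiv\sum_{v:\,\pi_h(v)<1/L_h}\pi_h(v).
\end{equation*}
Then $\sigma_0=0$, and $\sigma_H$ is the sum in the statement.

Let $h\in[H]$ and fix $Z_{h+1},\ldots,Z_H$, so that
$\pi_h=E_{Z_h}[\pi_{h-1}]$.
Choose an $X_i$ that does not depend on $Z_h''$, and let $\V'$ be the set of
$v$ with $\Prob(X_i=v\mid Z_h,\ldots,Z_H)\geq1/L_{h-1}$.
This set is a function of $Z_h'$.
Define $\V''$, a function of $Z_h''$, in the same way.
Both sets have at most $L_{h-1}$ members, and both contain every $v$ with
$\pi_{h-1}(v)\geq1/L_{h-1}$.
The numbers $\alpha'(v)\equiv\Prob(v\in\V')$ sum to at most $L_{h-1}$, and so
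do the numbers $\alpha''(v)\equiv\Prob(v\in\V'')$.
Hence $\V_0\equiv\{v:\alpha'(v)\geq1/(gL_{h-1})\}$ has at most $gL_{h-1}^2$
members.
We have
\begin{align*}
 \sigma_h
 &\leq\frac{|\V_0|}{L_h}+\sum_{v\notin\V_0}E_{Z_h}[\pi_{h-1}(v)]
 \\
 &\leq\frac1g+E_{Z_h}[\sigma_{h-1}]
  +\sum_{v\notin\V_0}\Prob(v\in\V'\cap\V'')
 \\
 &\leq\frac1g+E_{Z_h}[\sigma_{h-1}]
  +\sum_{v\notin\V_0}
  \left[\alpha'(v)\alpha''(v)+\rho\sqrt{\alpha'(v)\alpha''(v)}\right]
 \\
 &\leq E_{Z_h}[\sigma_{h-1}]+\frac3g,
\end{align*}
where the second inequality separates the values with
$\pi_{h-1}(v)<1/L_{h-1}$ from the others, the third uses the correlation bound,
and the last uses the definition of $\V_0$, the Cauchy--Schwarz inequality, and
$\rho L_{h-1}\leq1/g$.
Taking expectations and summing over $h$ gives $\sigma_H\leq3H/g\leq\e$.
\end{IEEEproof}

\section{A Ramsey-Type Lemma}
\label{sec:ramsey}

The proof of the next lemma adapts the use of homogeneous sets in
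\cite{ALMM19}, which gives lower bounds for privately learning thresholds; see
also the interior point problem of~\cite{BNSV15}.
We use Ramsey's theorem~\cite{R30}: for given $k$ and a given number of colors,
there is $r$ such that every coloring of the $k$-subsets of $[r]$ admits a
$2k$-subset all of whose $k$-subsets have the same color.

\begin{lem}
\label{lem:ramsey}
For all $k,L\geq1$ and $\e>0$, there is $r$ with the following property.
Let $\cH_a(\bl_{-a})$, for $a\in[k]$ and $\bl_{-a}\in[r]^{k-1}$, be jointly
distributed random subsets of a finite set, each with at most $L$ members.
For $v$ in their union, let $\beta(v)$ be the minimum of $\max\bl_{-a}$ over
all $(a,\bl_{-a})$ such that $v\in\cH_a(\bl_{-a})$.
Then there is a deterministic $\bl\in[r]^k$ with $l_1<\cdots<l_k$ such that
\begin{equation*}
 \Prob\Big(\beta(v)\geq l_1\ \text{for some}\
 v\in\bigcap_{a=1}^k\cH_a(\bl_{-a})\Big)\leq\e.
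\end{equation*}
\end{lem}
\begin{IEEEproof}
For an increasing tuple $\bl$, let
\begin{equation*}
 f_a(\bl)\equiv
 E\big[\,|\{v\in\cH_a(\bl_{-a}):\beta(v)\geq l_a\}|\,\big]\in[0,L],
\end{equation*}
and give $\bl$ the color $\{\lfloor2kf_a(\bl)/\e\rfloor\}_{a\in[k]}$.
The number of colors depends only on $k$, $L$, and $\e$.
Take $r$ from Ramsey's theorem, let $z_1<\cdots<z_{2k}$ be the resulting set,
and put $l_a\equiv z_{2a-1}$.

Let $a<k$.
Let $\bl'$ and $\bl''$ be obtained from $\bl$ by putting $z_{2a}$ in place of
$l_a$ and of $l_{a+1}$, respectively.
Both are increasing and have the same color as $\bl$.
Since $\bl'_{-a}=\bl_{-a}$ and $\bl''_{-(a+1)}=\bl_{-(a+1)}$, we have
\begin{align*}
 E\big[\,|\{v\in\cH_a(\bl_{-a}):l_a\leq\beta(v)<z_{2a}\}|\,\big]
 &=f_a(\bl)-f_a(\bl')\leq\frac\e{2k}
 \\
 E\big[\,|\{v\in\cH_{a+1}(\bl_{-(a+1)}):z_{2a}\leq\beta(v)<l_{a+1}\}|\,\big]
 &=f_{a+1}(\bl'')-f_{a+1}(\bl)\leq\frac\e{2k}.
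\end{align*}
Moreover, every $v\in\cH_k(\bl_{-k})$ satisfies
$\beta(v)\leq\max\bl_{-k}<l_k$.
A member of the intersection with $\beta(v)\geq l_1$ therefore belongs to one
of the $2(k-1)$ sets displayed above, and the union bound proves the lemma.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{ALMM19}
N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran,
``Private PAC learning implies finite Littlestone dimension,''
in {\em Proc. STOC}, 2019.
\bibitem{BNSV15}
M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan,
``Differentially private release and learning of threshold functions,''
in {\em Proc. FOCS}, 2015.
\bibitem{C14}
N.~Cai,
``The maximum error probability criterion, random encoder, and feedback, in
multiple input channels,''
{\em Entropy}, vol.~16, pp.~1211--1242, 2014.
\bibitem{CK11}
I.~Csisz\'ar and J.~K\"orner,
{\em Information Theory: Coding Theorems for Discrete Memoryless Systems},
2nd ed., Cambridge University Press, 2011.
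\bibitem{D50}
R.~P.~Dilworth,
``A decomposition theorem for partially ordered sets,''
{\em Ann. Math.}, vol.~51, pp.~161--166, 1950.
\bibitem{D78}
G.~Dueck,
``Maximal error capacity regions are smaller than average error capacity
regions for multi-user channels,''
{\em Probl. Control Inform. Theory}, vol.~7, pp.~11--19, 1978.
\bibitem{EK11}
A.~El~Gamal and Y.-H.~Kim,
{\em Network Information Theory}, Cambridge University Press, 2011.
\bibitem{F92}
H.~Finner,
``A generalization of H\"older's inequality and some probability
inequalities,''
{\em Ann. Probab.}, vol.~20, pp.~1893--1901, 1992.
\bibitem{H79}
T.~S.~Han,
``The capacity region of general multiple-access channel with certain
correlated sources,''
{\em Inform. Control}, vol.~40, pp.~37--60, 1979.
\bibitem{H63}
W.~Hoeffding,
``Probability inequalities for sums of bounded random variables,''
{\em J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
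\bibitem{LE16}
M.~Langberg and M.~Effros,
``On the capacity advantage of a single bit,''
arXiv:1607.07024, 2016.
\bibitem{L66}
D.~Lubell,
``A short proof of Sperner's lemma,''
{\em J. Combin. Theory}, vol.~1, p.~299, 1966.
\bibitem{M22}
J.~Muramatsu,
``Channel codes for relayless networks with general message access
structure,''
arXiv:2206.00792, 2022.
\bibitem{N51}
J.~Nash,
``Non-cooperative games,''
{\em Ann. Math.}, vol.~54, pp.~286--295, 1951.
\bibitem{NEL16}
P.~Noorzad, M.~Effros, and M.~Langberg,
``Can negligible cooperation increase network reliability?''
arXiv:1601.05769, 2016.
\bibitem{NELH14}
P.~Noorzad, M.~Effros, M.~Langberg, and T.~Ho,
``On the power of cooperation: Can a little help a lot?''
in {\em Proc. ISIT}, 2014.
\bibitem{R30}
F.~P.~Ramsey,
``On a problem of formal logic,''
{\em Proc. London Math. Soc.}, ser.~2, vol.~30, pp.~264--286, 1930.
\bibitem{S88}
M.~Sipser,
``Expanders, randomness, or time versus space,''
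{\em J. Comput. System Sci.}, vol.~36, pp.~379--383, 1988.
\bibitem{W90}
F.~M.~J.~Willems,
``The maximal-error and average-error capacity region of the broadcast channel
are identical: A direct proof,''
{\em Probl. Control Inform. Theory}, vol.~19, pp.~339--347, 1990.
\bibitem{W75}
H.~S.~Witsenhausen,
``On sequences of pairs of dependent random variables,''
{\em SIAM J. Appl. Math.}, vol.~28, pp.~100--113, 1975.
\end{thebibliography}

\end{document}
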